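\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\by}{\mathbf{y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{On how many mixture components a posterior can count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

In regression, non-local priors (NLPs) identify the true model in dimensions where local priors fail. We establish a counterpart for mixtures, with the true number of components $k^*$ in the role of the dimension. We consider Normal location mixtures whose means fill an expanding region of $\R^p$. The separation between means is an arbitrarily small constant, so neighbouring components may overlap heavily. Under a Dirichlet$(q)$ prior on the weights and a bounded moment penalty of order $t$ on the means, the Bayes factor for one surplus component equals $k^*(k^*/n)^{\lambda}$ up to logarithms, where $\lambda=\min\{q/2,(p+2t)/4\}$. With uniform or geometric model probabilities, the posterior probability of $k^*$ tends to one below $k^*\approx n^{\lambda/(1+\lambda)}$ and to zero above it. For the usual univariate local prior this threshold is $n^{1/5}$. An NLP with $q$ and $t$ of order $\log n$ is consistent whenever $k^*=o(n/\log n)$, and no procedure can improve this order. It matters that the penalty is bounded: the unbounded moment prior can fail once $k^*$ is of order $\log n/\log\log n$.

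\section{Introduction}

Mixtures are often used to count things, such as sources in an image or groups in a population. The count is then the object of interest, and it grows as a larger region is surveyed. Most Bayesian theory for the number of components keeps that number fixed. We ask how fast it may grow before the posterior stops finding it, and how the answer depends on the prior.

Let $\by=(y_1,\dots,y_n)$ be independent observations in $\R^p$, with $p$ fixed. Under model $\M_k$ their density is
\begin{equation}\label{model}
\sum_{j=1}^k\eta_j\,\phi(y-\mu_j),
\end{equation}
where $\phi$ is the $N(0,I)$ density. Any known common covariance reduces to this case. The data come from \eqref{model} with $k^*$ components, weights $\eta_a^*$ and means $\mu_a^*$, all of which may change with $n$. We write $p(\by\mid\M_k)$ for the integrated likelihood and $B_{k,k'}=p(\by\mid\M_k)/p(\by\mid\M_{k'})$. The posterior is \emph{consistent} if $P(\M_{k^*}\mid\by)\to1$ in probability.

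Priors on $k$ are standard (Richardson and Green, 1997; Miller and Harrison, 2018). For fixed $k^*$, consistency was studied by Nobile (1994), Chambaz and Rousseau (2008), Guha et al.\ (2021) and Miller (2023). Rousseau and Mengersen (2011) showed that a surplus component either empties or merges with another, according to whether the Dirichlet parameter is below or above half the dimension of the component parameter. Petralia et al.\ (2012) used repulsion to discourage merging.

The closest result for growing $k^*$ is that of Ohn and Lin (2023). They treat univariate Normal mixtures with known variance and means in a fixed interval. They prove consistency under a separation condition when $k^*\le\bar k_n\lesssim\log n/\log\log n$, using a model prior that charges a factor $\exp(-A\bar k_n\log n)$ per component. On a fixed interval the separation must shrink as $k^*$ grows, so such a restriction is natural there. We instead keep the separation fixed and let the region expand. Outside the Bayesian setting, Regev and Vijayaraghavan (2017) study parameter recovery with many separated components, and Liu and Zhang (2026) and Gassiat and Naulet (2026) study order estimation under separation. We know of no earlier posterior consistency theorem for the exact number of overlapping Normal components when that number is a power of $n$.

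Our starting point is F\'uquene, Steel and Rossell (2019), who brought the NLPs of Johnson and Rossell (2010) to mixtures. In their formulation a prior under $\M_k$ is non-local if its density vanishes whenever a weight vanishes or two components coincide. Their theory concerns fixed $k^*$, where local priors are also consistent, so the benefit is one of rate. As motivation they recall a stronger distinction in regression. Under the conditions of Johnson and Rossell (2012), local priors fail when the number of covariates grows faster than $n^{1/2}$, while NLPs succeed with a number of covariates comparable to $n$. We show that mixtures have a distinction of the same kind, and we locate its boundary.

The difficulty is that ordinary contraction arguments control only the average fit over the $k^*$ components. They lose a factor $\exp(Ck^*\log n)$, whereas one surplus component changes the integrated likelihood by a power of $n$. Nor can the sample be split into clusters, because the components overlap. We therefore compare each mixture with a copy that has been corrected only where it fits badly. This is the idea of Peierls (1936) for lattice systems. The main step is to choose the corrected region so that the gain inside it exceeds the loss at its boundary.

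Section \ref{sec:main} gives the prior and the results, and Section \ref{sec:conc} concludes. The Supplementary material contains the proofs.

\section{Prior formulation and consistency properties}\label{sec:main}

Let $\Lambda\subset\R^p$ be a Borel set of volume $|\Lambda|$ in which the means are sought. Under $\M_k$ we use
\begin{equation}\label{prior}
p(\mu,\eta\mid\M_k)=\frac{\Psi(\mu)}{C_k}\prod_{j=1}^k\frac{\mathrm I(\mu_j\in\Lambda)}{|\Lambda|}\;\mathrm{Dir}(\eta;q),
\qquad
\Psi(\mu)=\prod_{i<j}\min\Big\{1,\frac{|\mu_i-\mu_j|^2}{g}\Big\}^{t},
\end{equation}
where $q>0$, $t\ge0$, $g>0$ is fixed and $C_k$ is the normalizing constant. For $t=0$ this is the usual prior with independent means. For $t>0$ and $q>1$ it is an NLP in the product class of F\'uquene et al.\ (2019). The penalty is a moment (MOM) penalty of order $t$, truncated at one.

Fix constants $r\in(0,1]$ and $A\ge2$.

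\medskip\noindent\textbf{Conditions}
\begin{enumerate}[label=\bfseries D\arabic*,leftmargin=*]
\item \emph{Distinct components.} $|\mu_a^*-\mu_b^*|\ge4r$ for $a\ne b$, and $1/A\le k^*\eta_a^*\le A$ for all $a$.
\item \emph{Occupied region.} $\bigcup_a\Ball(\mu_a^*,r)\subset\Lambda\subset\bigcup_a\Ball(\mu_a^*,A)$, where $\Ball(x,r)$ is the closed ball with centre $x$ and radius $r$.
\item \emph{Model prior.} The models are $\M_1,\dots,\M_K$ with $k^*<K\le n$, and the odds $\pi_k=P(\M_{k+1})/P(\M_k)$ lie in $[n^{-A},1]$.
\end{enumerate}

In D1 the constant $r$ can be arbitrarily small, so the labels of the observations need not be recoverable. D2 says that $\Lambda$ has no large empty parts. A typical example is a growing cube with means spread irregularly over it. D2 implies that $|\Lambda|$ is of order $k^*$, but the prior uses neither $r$ nor $A$. D3 covers uniform model probabilities and truncated geometric and Poisson$(1)$ distributions.

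Throughout,
\[
m=n/k^*,\qquad \eps=\sqrt{(\log n)/m},
\]
so that $m$ is the average sample size per component. Limits are taken as $n\to\infty$ along any sequence satisfying D1--D3. The sequence $k^*$ need not diverge.

\subsection{Consistency up to the information limit}

\begin{thm}\label{thm:log}
Assume D1--D3 and $k^*\log n=o(n)$. Let $q,t\in[A^{-1}\log n,\,A\log n]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $H>0$, $\ 1-P(\M_{k^*}\mid\by)=O_p(n^{-H})$.
\item There is a constant $C$ such that the posterior probability under $\M_{k^*}$ that, after relabelling,
\begin{equation}\label{supnorm}
\max_{a\le k^*}\big\{|\mu_a-\mu_a^*|+|\eta_a/\eta_a^*-1|\big\}\le C\eps
\end{equation}
tends to one in probability.
\end{enumerate}
\end{thm}

The single choice $q=t=\log n$ thus works for all $r$, $A$ and $g$, even with uniform model probabilities. It needs only that the number of observations per component grows faster than $\log n$. This order cannot be improved.

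\begin{prop}\label{prop:lower}
Let $P_0$ be a mixture \eqref{model} with $k$ distinct means and equal weights. Let $P_a$ be the equally weighted mixture obtained by deleting the $a$th mean. If $n\le(k\log k)/5$, then every estimator of the number of components errs with probability at least $(1-k^{-1/10})/2$ under one of $P_0,\dots,P_k$.
\end{prop}

For large $n$ the hypothesis holds when $k\ge6n/\log n$. If the means form a connected subset of the grid $\mathbb Z^p$ and $\Lambda$ is the union of the unit cubes around them, then all of $P_0,\dots,P_k$ satisfy D1--D2 with $r=1/4$ and $A=2+\sqrt p$.

\subsection{The threshold for fixed prior parameters}

For fixed $q$ and $t$, put
\[
\lambda=\min\Big\{\frac q2,\frac{p+2t}{4}\Big\},\qquad
\Delta_n=\frac{k^*(\log n)^{1+\lambda}}{m^\lambda},\qquad
\bar\pi=\max_{k^*\le k<K}\pi_k .
\]

\begin{thm}\label{thm:fixed}
Assume D1--D3 and $k^*\le n^{1-1/A}$. Let $q>0$ and $t\ge0$ be fixed.
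\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\bar\pi\Delta_n\to0$, then $1-P(\M_{k^*}\mid\by)=O_p(\bar\pi\Delta_n)$.
\item $B_{k^*+1,k^*}=O_p(\Delta_n)$, and there is $c>0$ such that, with probability tending to one,
\[
B_{k^*+1,k^*}\ge\frac{c\,k^*}{(m\log n)^{\lambda}} .
\]
\item The conclusion of Theorem \ref{thm:log}(ii) holds.
\end{enumerate}
\end{thm}

Substituting $m=n/k^*$ gives the following.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:fixed}, let the model prior be uniform, or geometric with a fixed parameter. Then, in probability,
\[
P(\M_{k^*}\mid\by)\longrightarrow
\begin{cases}
1&\text{if } k^*=o\big(n^{\lambda/(1+\lambda)}/\log n\big),\\[2pt]
0&\text{if } k^*/(n\log n)^{\lambda/(1+\lambda)}\to\infty .
\end{cases}
\]
Under a truncated Poisson$(1)$ model prior, the posterior is consistent for all $k^*\le n^{1-1/A}$.
\end{cor}

A surplus component escapes detection if its relative weight is about $m^{-1/2}$, which has prior cost $m^{-q/2}$. It also escapes if it lies within about $m^{-1/4}$ of another component, which has cost $m^{-(p+2t)/4}$. These are the two mechanisms of Rousseau and Mengersen (2011). Theorem \ref{thm:fixed} shows that the $k^*$ places where this can happen contribute additively, and that all other ways of getting $k$ wrong are negligible. Some values of the threshold exponent $\lambda/(1+\lambda)$ are as follows.

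\begin{center}
\begin{tabular}{lccc}\hline
Prior & $p=1$ & $p=2$ & general $p$\\\hline
$t=0$, $q\ge p/2$ & $1/5$ & $1/3$ & $p/(p+4)$\\
$t=1$, $q=1$ & $1/3$ & $1/3$ & $1/3$\\
$t=1$, $q=p+1$ & $3/7$ & $1/2$ & $(p+2)/(p+6)$\\\hline
\end{tabular}
\end{center}

Without repulsion the exponent is at most $p/(p+4)$ for every $q$. With $q\le1$ it is at most $1/3$ for every $t$. It approaches one only if both penalties are strengthened. This supports the view of F\'uquene et al.\ (2019) that small weights should be penalized together with close means. The Poisson case shows that a model prior with odds of order $1/k$ is another remedy, since it cancels the factor $k^*$.

\subsection{Boundedness of the penalty}

For $p=1$ and unit variance, the MOM prior of F\'uquene et al.\ (2019) is
\begin{equation}\label{mom}
\frac{1}{\prod_{j=1}^kj!}\prod_{i<j}\frac{(\mu_i-\mu_j)^2}{g}\prod_{j=1}^kN(\mu_j;0,g)\;\mathrm{Dir}(\eta;q).
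\end{equation}
The normalizing constant is given in their Corollary 2, and their defaults for $g$ and $q$ do not depend on $n$ or $k$. Here a surplus component is rewarded for its distance from every remote component. With many components the reward dominates.

\begin{prop}\label{prop:mom}
Use \eqref{mom} with any fixed $g,q>0$. Let the true weights be equal and $\mu_a^*=8a-4(k^*+1)$. If $2q\log n/\log\log n\le k^*\le n^{1/4}$, then $B_{k^*+1,k^*}\to\infty$ in probability.
\end{prop}

\section{Conclusions}\label{sec:conc}

With many components, the choice between local and non-local priors can decide whether the posterior is consistent. Under uniform model probabilities, each prior \eqref{prior} with fixed $(q,t)$ counts up to about $n^{\lambda/(1+\lambda)}$ components. Bounded penalties of logarithmic order reach the limit $n/\log n$ that applies to all procedures.

Our results assume a correctly specified Normal kernel with known covariance, fixed $p$, comparable weights and a region without large empty parts. They do not cover unknown covariances, where a change of variance can imitate the splitting of a component and the exponents may differ. We have also not determined the logarithmic factor at the threshold in Corollary \ref{cor}.

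\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Beraha, M., Argiento, R., M\o ller, J. and Guglielmi, A. (2022). MCMC computations for Bayesian mixture models using repulsive point processes. \emph{J. Comput. Graph. Statist.} 31, 422--435.

Cand\`es, E. J. and Fernandez-Granda, C. (2013). Super-resolution from noisy data. \emph{J. Fourier Anal. Appl.} 19, 1229--1254.

Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures. \emph{Ann. Statist.} 36, 938--962.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 251--270.

F\'uquene, J., Steel, M. and Rossell, D. (2019). On choosing mixture components via non-local priors. \emph{J. R. Statist. Soc. B} 81, 809--837. arXiv:1604.00314.

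Gassiat, \'E. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. \emph{Bernoulli} 27, 2159--2188.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. \emph{J. R. Statist. Soc. B} 72, 143--170.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. \emph{J. Amer. Statist. Assoc.} 107, 649--660.

Liu, X. and Zhang, H. (2026). Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657.

Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. \emph{Depend. Model.} 11. arXiv:2205.03384.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. \emph{J. Amer. Statist. Assoc.} 113, 340--356.

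Nobile, A. (1994). \emph{Bayesian Analysis of Finite Mixture Distributions.} PhD thesis, Carnegie Mellon University.

Ohn, I. and Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. \emph{Bernoulli} 29, 1195--1218.

Peierls, R. (1936). On Ising's model of ferromagnetism. \emph{Proc. Cambridge Philos. Soc.} 32, 477--481.

Petralia, F., Rao, V. and Dunson, D. B. (2012). Repulsive mixtures. \emph{Adv. Neural Inf. Process. Syst.} 25.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. \emph{Proc. 58th IEEE FOCS}, 85--96.

Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components. \emph{J. R. Statist. Soc. B} 59, 731--792.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. \emph{J. R. Statist. Soc. B} 73, 689--710.

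Ruelle, D. (1970). Superstable interactions in classical statistical mechanics. \emph{Comm. Math. Phys.} 18, 127--159.
\par}

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Notation}

We call the setting of Theorem \ref{thm:log} case (L) and that of Theorem \ref{thm:fixed} case (F). Put $\beta=1+q+t$. In both cases
\begin{equation}\label{beta}
\eps\to0,\qquad \beta\le C\log n,\qquad \min\{q,1+t\}\ge c\beta,\qquad \beta\log(1/\eps)\ge c\log n .
\end{equation}
Positive constants $c,C$ depend only on $p,r,A,g$, and in case (F) also on $q,t$. Further dependence is indicated. All statements are for sufficiently large $n$.

\subsection{Configurations}
We use unnormalized Gamma weights, a familiar device in computation for mixtures (see Beraha et al., 2022). A \emph{configuration} is a measure $G=\sum_{j=1}^{k}w_j\delta_{\mu_j}$ with $w_j>0$ and $\mu_j\in\Lambda$. Write $k(G)=k$, $|G|=\sum_jw_j$, $\Psi(G)=\Psi(\mu)$ and
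\[
f_G=\phi*G,\qquad \ell(G)=\sum_{i=1}^n\log f_G(y_i)-m|G| .
\]
The true configuration $G^*$ has weights $w_a^*=k^*\eta_a^*\in[1/A,A]$. With $f^*=f_{G^*}$, each $y_i$ has density $f^*/k^*$.

Let $\gamma$ be the Gamma density with shape $q$ and rate $q$. Let $dG$ be the measure that equals $(k!)^{-1}\prod_j\gamma(w_j)\,dw_j\,d\mu_j$ on configurations with $k$ atoms, for each $k\ge0$. It is a multiple of the law of a marked Poisson process, so it factorizes over disjoint parts of $\Lambda$. Define
\[
Z_k=\int_{k(G)=k}e^{\ell(G)}\Psi(G)\,dG,\qquad
\cZ_\zeta(\mathcal A)=\int_{\mathcal A}\zeta^{\,k(G)-k^*}e^{\ell(G)}\Psi(G)\,dG .
\]

The indices $a,b\in\{1,\dots,k^*\}$ are called \emph{sites}, and $\dist(a,b)=|\mu_a^*-\mu_b^*|$. Partition $\Lambda$ into the Voronoi cells $\Lambda_a$ of the true means. By D1--D2, $\Ball(\mu_a^*,r)\subset\Lambda_a\subset\Ball(\mu_a^*,A)$. The discrepancy of $G$ at $a$ is
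\[
D_a=|G(\Lambda_a)-w_a^*|+\Big|\int_{\Lambda_a}(\mu-\mu_a^*)\,G(d\mu)\Big|+\int_{\Lambda_a}|\mu-\mu_a^*|^2\,G(d\mu).
\]
By Taylor's formula, for smooth $u$,
\begin{equation}\label{taylor}
\Big|\int_{\Lambda_a}u(\mu)\,(G-G^*)(d\mu)\Big|\le CD_a\max_{|\alpha|\le2}\ \sup_{\Ball(\mu_a^*,A)}|\partial^\alpha u| .
\end{equation}
For a set of sites $S$, let $G^S$ agree with $G^*$ on $\bigcup_{a\in S}\Lambda_a$ and with $G$ elsewhere.

Let $\theta=M\eps$, where the constant $M\ge1$ is chosen later. A configuration is \emph{good} if $\max_aD_a\le\theta$, and \emph{bad} otherwise. A good configuration has an atom in every cell. Let $\cB$ be the set of bad configurations, $\cG_0$ the set of good ones with $k^*$ atoms, and $\cG_+$ the set of good ones with more than $k^*$ atoms.

We use the increasing convex function $\rho(x)=x^2/(1+x)$, $x\ge0$. It satisfies $\rho(sx)\le s^2\rho(x)$ for $s\ge1$.

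\subsection{Envelopes}
Let $s_a(y)=|y-\mu_a^*|$, $\tau=\min_as_a$, $\kappa_{ab}=e^{-2\dist(a,b)}$ and $\Ball_a=\Ball(\mu_a^*,4A)$. By D1, $\sum_ae^{-s_a(y)}\le C$ for all $y$. With $L_0=4A+4$, put
\[
R_a=e^{L_0\tau-3s_a},\qquad U_a=e^{3L_0\tau-s_a},\qquad \Omega=\{y:e^{3L_0\tau(y)}\le1/\eps\}.
\]
Since $s_a^2\ge\tau^2+(s_a-\tau)^2$, we have
\begin{equation}\label{fstar}
ce^{-\tau^2/2}\le f^*\le Ce^{-\tau^2/2+\tau}.
\end{equation}
For $\mu\in\Ball_a$ and $|\alpha|\le4$ we have $|\partial^\alpha\phi(y-\mu)|\le C\exp\{-s_a^2/2+(4A+1)s_a\}$. Using $(s_a-\tau)^2/2\ge L_0(s_a-\tau)-C$ and $s_a+s_b\ge\dist(a,b)$, we get
\begin{equation}\label{env}
|\partial^\alpha\phi(\cdot-\mu)|\le CR_af^*,\quad \sum_aR_a\le Ce^{L_0\tau},\quad R_aR_b\le\kappa_{ab}U_a,\quad R_ae^{2L_0\tau}\le U_a .
\end{equation}
By \eqref{fstar},
\begin{equation}\label{moments}
\int(U_a+U_a^2)f^*\le C,\qquad \int_{\Omega^c}U_af^*\le C\eps^2 .
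\end{equation}
Finally, define the centred sum $\GG(u)=\sum_{y_i\in\Omega}u(y_i)-m\int_\Omega uf^*$.

\section{Auxiliary lemmas}

\begin{lem}\label{lem:norm}
For every $A_1\ge2$ and $k\le A_1k^*$,
\[
\big|\log B_{k,k^*}-\log(Z_k/Z_{k^*})\big|\le C_{A_1}\beta\,|k-k^*| .
\]
Also $1\ge C_k\ge\exp(-Ctk^2/k^*)$ for all $k$. Under the probability measure $e^{\ell}\Psi\,dG/Z_k$ on configurations with $k$ atoms, $G/|G|$ has the posterior distribution of the mixing measure under $\M_k$.
\end{lem}

\begin{proof}
If $w_1,\dots,w_k$ are independent with density $\gamma$, their sum $W$ is independent of $w/W\sim\mathrm{Dir}(q)$. This gives the last claim and the identity
\begin{equation}\label{ident}
p(\by\mid\M_k)=\frac{k!\,Z_k}{|\Lambda|^kC_kQ_k},\qquad
Q_k=E(W^ne^{-mW})=\frac{q^{kq}\,\Gamma(n+kq)}{\Gamma(kq)(m+q)^{n+kq}} .
\end{equation}
The function $\log\min\{1,|x|^2/g\}$ is integrable on $\R^p$, and $ck^*\le|\Lambda|\le Ck^*$. Jensen's inequality in the last mean gives $e^{-Ctk/k^*}\le C_{k+1}/C_k\le1$.

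For $x\ge q$ we have $\Gamma(x+q)/\Gamma(x)=x^qe^{O(\beta)}$. Hence
\[
\frac{Q_{k+1}}{Q_k}=\Big\{\frac{k^*m+kq}{k(m+q)}\Big\}^qe^{O(\beta)},
\]
and the fraction in braces lies between $1$ and $k^*/k$. So passing from $j$ to $j+1$ changes the logarithm of the coefficient of $Z_j$ in \eqref{ident} by at most $C\beta\{1+|\log(k^*/j)|\}$. For $k^*\le j\le A_1k^*$ this is at most $C_{A_1}\beta$. For $k<k^*$, use $\sum_{j=k}^{k^*-1}\log(k^*/j)\le2(k^*-k)$.
\end{proof}

The next lemma is an identifiability bound whose constants do not depend on $k^*$. Its test functions play the role of the dual certificates of Cand\`es and Fernandez-Granda (2013).

\begin{lem}\label{lem:stab}
There are constants $r_0,r_1>0$ with the following property. For any $G$ and $S$, put $h=f_G-f_{G^S}$. Then there are balls $O_a$ of radius $r_1$, centred in $\Ball(\mu_a^*,r_0)$, such that
\[
\sum_{a\in S}\rho(D_a)\le C\sum_{a\in S}\min_{O_a}\rho(|h|).
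\]
\end{lem}

\begin{proof}
Take smooth functions $\chi,\tilde\chi$ with values in $[0,1]$. Let $\chi$ equal one on $\Ball(0,r)$ and vanish outside $\Ball(0,3r/2)$. Let $\tilde\chi$ equal one on $\Ball(0,A)$ and vanish outside $\Ball(0,2A)$. A subscript $a$ denotes translation to $\mu_a^*$. The function
\[
\omega(\mu)=1-\sum_b\chi_b(\mu)(1-|\mu-\mu_b^*|^2)
\]
vanishes at every true mean and is at least $\min\{1,\tau^2\}$.

Put $\nu=G-G^S$ and let $a\in S$. The negative part of $\nu$ is carried by the true means, so
\[
\int\omega\tilde\chi_a\,d\nu\ge A^{-2}\int_{\Lambda_a}|\mu-\mu_a^*|^2\,G(d\mu).
\]
Also $1-\chi_a\le|\mu-\mu_a^*|^2/r^2$, and $\chi_a$ vanishes on the other cells. It follows that $D_a\le C\max_\psi|\int\psi\,d\nu|$, where $\psi$ ranges over $\chi_a$, the coordinates of $(\mu-\mu_a^*)\chi_a$, and $\omega\tilde\chi_a$.

The functions $\psi(\mu_a^*+\cdot)$ are supported in $\Ball(0,2A)$. Their derivatives of each order are bounded uniformly over all truths satisfying D1. They therefore lie in a compact subset of the Schwartz space. The set $\{\phi*u:u\in C_c^\infty\}$ is dense in that space, because its closure contains every function with Fourier transform in $C_c^\infty$. So for each $\upsilon>0$ there is a finite subset of $C_c^\infty$ which contains, for each $\psi$, a function $u$ with
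\[
\big|\partial^\alpha\{\psi(\mu_a^*+x)-\phi*u(x)\}\big|\le\upsilon(1+|x|)^{-p-1},\qquad |\alpha|\le2,\ x\in\R^p .
\]
Let $\Ball(0,r_0)$ contain the supports of these finitely many functions. We have $\int(\phi*u)(\mu-\mu_a^*)\,\nu(d\mu)=\int u(y-\mu_a^*)h(y)\,dy$. Applying \eqref{taylor} to the approximation error gives
\[
D_a\le C_\upsilon\max_{\Ball(\mu_a^*,r_0)}|h|+C\upsilon\sum_{b\in S}\{1+\dist(a,b)\}^{-p-1}D_b .
\]
Centre $O_a$ at a point attaining the maximum. By \eqref{taylor}, $|\nabla h|\le C_\upsilon\sum_{b\in S}\kappa_{ab}D_b$ on $\Ball(\mu_a^*,r_0+1)$. Choosing first $\upsilon$ and then $r_1\le1$ small, we obtain
\[
D_a\le C\min_{O_a}|h|+\sum_{b\in S}P_{ab}D_b ,
\]
where $P$ is symmetric and nonnegative with row sums at most $1/2$. By convexity, $\rho(D_a)\le\frac12\rho(2C\min_{O_a}|h|)+\sum_bP_{ab}\rho(D_b)$. Sum over $a\in S$ and absorb the last term.
\end{proof}

\begin{lem}\label{lem:event}
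There is an event $\cE$ with $P(\cE)\to1$ on which the following hold for all sites $a,b$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\sum_{y_i\in\Omega}U_a(y_i)\le Cm$.
\item For $\mu\in\Ball_a$, $\mu'\in\Ball_b$ and $|\alpha|,|\alpha'|\le3$,
\[
\Big|\GG\Big(\frac{\partial^\alpha\phi(\cdot-\mu)}{f^*}\Big)\Big|\le Cm\eps,\qquad
\Big|\GG\Big(\frac{\partial^\alpha\phi(\cdot-\mu)\,\partial^{\alpha'}\phi(\cdot-\mu')}{f^{*2}}\Big)\Big|\le Cm\eps\,\kappa_{ab}.
\]
\item $\sum_{y_i\notin\Omega}\log\{1+U_a(y_i)\}\le C\log n$. In case (F), all observations lie in $\Omega$.
\item Every ball of radius $r_1$ centred in $\Ball(\mu_a^*,r_0)$ contains at least $cm$ observations.
\end{enumerate}
\end{lem}

\begin{proof}
If $|u|\le U_a$, then $|u|\le1/\eps$ on $\Omega$, and $\GG(u)$ has variance at most $Cm$ by \eqref{moments}. Since $m\eps^2=\log n$, Bernstein's inequality gives $P\{|\GG(u)|>Lm\eps\}\le2n^{-cL}$ for $L\ge1$. A union bound gives (a). By \eqref{env} it also gives (b) for $\mu,\mu'$ in $\eps$-nets, which have polynomial size. The bound \eqref{env} for derivatives of order four, with (a) and \eqref{moments}, extends (b) to all $\mu,\mu'$.

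By \eqref{moments}, the exponential of the sum in (c) has mean at most $\exp(Cm\eps^2)=n^C$. Apply Markov's inequality and a union bound. In case (F), $\tau\ge c\log n$ on $\Omega^c$, so $nP(y_1\notin\Omega)\to0$.

Each ball in (d) contains one of $Ck^*$ fixed balls of radius $r_1/2$, each of probability at least $c/k^*$. By Chernoff's bound, (d) fails with probability at most $Ck^*e^{-cm}\to0$.
\end{proof}

\begin{lem}\label{lem:replace}
There are constants $c_1,L_1$, not depending on $M$, such that on $\cE$, whenever $G^S$ is good,
\[
\ell(G)-\ell(G^S)\le-c_1m\sum_{a\in S}\rho(D_a)+L_1m\sum_{b\notin S}e^{-\dist(b,S)}D_b^2+L_1|S|\log n .
\]
\end{lem}

\begin{proof}
Put $f=f_{G^S}$ and $h=f_G-f$. By \eqref{taylor} and \eqref{env},
\[
|h|\le Cf^*\sum_{a\in S}D_aR_a,\qquad |f-f^*|\le Cf^*\sum_{b\notin S}D_bR_b\le C\theta e^{L_0\tau}f^* .
\]
On $\Omega$ the last bound is at most $CM\eps^{2/3}f^*\le f^*/2$. Since $\log(1+x)\le x-\rho(|x|)/2$ for $x\ge-1$,
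\begin{align*}
\ell(G)-\ell(G^S)\le{}&\Big\{\sum_{y_i\in\Omega}\frac hf(y_i)-m\int h\Big\}-\frac12\sum_{y_i\in\Omega}\rho\Big(\frac{|h|}{f}(y_i)\Big)\\
&+\sum_{y_i\notin\Omega}\log\Big\{1+\frac{|h|}{f}(y_i)\Big\}.
\end{align*}

\emph{First term.} With $f^*$ in place of $f$, it equals $\GG(h/f^*)-m\int_{\Omega^c}h$. This is at most $Cm\eps\sum_SD_a$, by \eqref{moments} and by \eqref{taylor} applied to $\mu\mapsto\GG\{\phi(\cdot-\mu)/f^*\}$. On $\Omega$,
\[
|h/f-h/f^*|\le C\sum_{a\in S}\sum_{b\notin S}D_aD_b\kappa_{ab}U_a .
\]
By Lemma \ref{lem:event}(a), the first term is at most $Cm\sum_SD_ax_a$, where $x_a=\eps+\sum_{b\notin S}\kappa_{ab}D_b\le C\theta$.

\emph{Second term.} We have $f\le C$ on $\Omega$. The balls $O_a$ lie in $\Omega$ and have bounded overlap. By Lemmas \ref{lem:stab} and \ref{lem:event}(d), this term is at most $-cm\sum_S\rho(D_a)$.

\emph{Third term.} Each cell has $G^S$-mass at least $1/(2A)$, so $f\ge ce^{-(\tau+A)^2/2}\ge cf^*e^{-(A+1)\tau}$. Hence $|h|/f\le C\sum_SD_aU_a$. The function $\log(1+x)$ is subadditive, and $\log(1+sx)\le(1+s)\log(1+x)$. By Lemma \ref{lem:event}(c), this term is at most
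\[
C\sum_{a\in S}(1+D_a)\log n\le C|S|\log n+Cm\eps\sum_{a\in S}D_a .
\]

For small $x$ we have $CDx\le(c/2)\rho(D)+C'x^2$ for all $D\ge0$, as one checks separately for $D\le1$ and $D>1$. This applies to $x_a$ because $\theta\to0$. Finally, $x_a^2\le2\eps^2+C\sum_{b\notin S}\kappa_{ab}D_b^2$ and $\sum_{a\in S}\kappa_{ab}\le Ce^{-\dist(b,S)}$.
\end{proof}

If $S$ consists only of the sites with $D_a>\theta$, the boundary term in Lemma \ref{lem:replace} may exceed the gain. We therefore enlarge $S$ until its total discrepancy stops growing geometrically.

\begin{lem}\label{lem:region}
Given $H>0$, let $M$ be large enough. On $\cE$, every bad $G$ has a nonempty set of sites $S$ such that $G^S$ is good and
\[
\ell(G)\le\ell(G^S)-H|S|\log n .
\]
\end{lem}

\begin{proof}
Let $S_0=\{a:D_a>\theta\}$. For integers $j\ge0$ put $S_j=\{a:\dist(a,S_0)\le j\}$ and $F_j=\sum_{a\in S_j}\rho(D_a)$. For $\upsilon\in(0,1/2]$, choose $j$ maximizing $e^{-\upsilon j}F_j$, and take $S=S_j$. Then $G^S$ is good.

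If $b\in S_{j+l}\setminus S_{j+l-1}$ with $l\ge1$, then $\dist(b,S)\ge l-1$ and $D_b^2\le2\rho(D_b)$. By maximality, $F_{j+l}-F_j\le(e^{\upsilon l}-1)F_j$. Thus
\[
\sum_{b\notin S}e^{-\dist(b,S)}D_b^2\le2F_j\sum_{l\ge1}e^{1-l}(e^{\upsilon l}-1)\le C\upsilon F_j .
\]
Fix $\upsilon$ so that $L_1C\upsilon\le c_1/2$. By D1, $|S|\le C(1+j)^p|S_0|$. By maximality again,
\[
F_j\ge e^{\upsilon j}F_0\ge e^{\upsilon j}|S_0|\theta^2/2\ge c\,\theta^2|S| .
\]
Since $m\theta^2=M^2\log n$, Lemma \ref{lem:replace} gives $\ell(G)-\ell(G^S)\le(L_1-cM^2)|S|\log n$.
\end{proof}

To turn this into a bound on integrals we need two estimates. The first is a superstability bound in the sense of Ruelle (1970). Let $\psi_j$ be the supremum of $\Psi$ over $j$ points in a ball of radius $A$. Then
\begin{equation}\label{cell}
\sum_{j\ge0}(1+j)\frac{(\zeta|\Lambda_a|)^j}{j!}\,\psi_j^{1/2}\le n^{C_H}\qquad\text{for }0<\zeta\le e^{H\beta}.
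\end{equation}
In case (F) this follows from $\psi_j\le1$. In case (L), cut the ball into a bounded number of pieces of diameter at most $\sqrt{g/e}$. At least $cj^2-j$ pairs share a piece, so $\psi_j\le e^{-t(cj^2-j)}$. As $\beta\le Ct$, we get $\zeta^j\psi_j^{1/2}\le e^{C_Ht}$ for all $j$, and \eqref{cell} follows.

For the second estimate, fix a nonempty $S$ and a configuration $G_0$ on the cells outside $S$. Suppose that $G_0^S$ is good and has $k^*+s$ atoms, so that $s\ge0$. Let $\mathcal N_S$ be the set of configurations with exactly one atom for each $a\in S$ and no others, satisfying $|\mu_a-\mu_a^*|\le1/n$ and $|w_a/w_a^*-1|\le1/n$. Then $G_0+G_1$ is good for $G_1\in\mathcal N_S$, and for a constant $L_2$,
\begin{equation}\label{complete}
e^{\ell(G_0^S)}\Psi(G_0)\le n^{C|S|}e^{L_2ts}\int_{\mathcal N_S}e^{\ell(G_0+G_1)}\Psi(G_0+G_1)\,dG_1 .
\end{equation}
To see this, note that by concavity of the logarithm,
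\[
\log\frac{f_{G_0+G_1}(y)}{f_{G_0^S}(y)}\ge\sum_{a\in S}\frac{w_a^*\phi(y-\mu_a^*)}{f_{G_0^S}(y)}\,\log\frac{w_a\phi(y-\mu_a)}{w_a^*\phi(y-\mu_a^*)} .
\]
Under the uniform distribution on $\mathcal N_S$, the right side has mean at least $-2/n^2$, and $|G_0+G_1|$ has mean $|G_0^S|$. So $e^{\ell(G_0+G_1)}$ has mean at least $e^{\ell(G_0^S)-1}$. The Lebesgue volume of $\mathcal N_S$ is at least $n^{-C|S|}$, and $\gamma(w_a)\ge e^{-C\beta}$ there.

It remains to compare the penalties. Each atom of $G_1$ is at distance at least $r$ from every other atom. Mark one atom of $G_0+G_1$ in each cell. Each atom of $G_1$ is within $\sqrt g$ of at most $C$ marked atoms. Each of the $s$ unmarked atoms is within $\sqrt g$ of at most $C$ atoms of $G_1$. Hence $\Psi(G_0+G_1)\ge\Psi(G_0)e^{-L_2t(|S|+s)}$, which proves \eqref{complete}.

\begin{lem}\label{lem:bad}
Given $H>0$, let $M$ be large enough. On $\cE$, for $n^{-H}\le\zeta\le e^{H\beta}$,
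\[
\cZ_\zeta(\cB)\le n^{-H}\big\{Z_{k^*}+\cZ_{\zeta'}(\cG_+)\big\},\qquad \zeta'=\zeta e^{L_2t}.
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:region} with a constant $H'$ in place of $H$. Consider the configurations for which its conclusion holds with a given $S$. Write each as $G_0+G_1$, where $G_1$ is the part in the cells of $S$. Then $k(G)-k^*=s+k(G_1)-|S|$.

Drop from $\Psi$ the factors joining a cell of $S$ to any other cell, and integrate out $G_1$ using \eqref{cell}. The contribution of $S$ to $\cZ_\zeta(\cB)$ is at most
\[
n^{(H+C_H-H')|S|}\int_{G_0^S\text{ good}}\zeta^se^{\ell(G_0^S)}\Psi(G_0)\,dG_0 .
\]
By \eqref{complete}, this is at most $n^{(H+C_H+C-H')|S|}\cZ_{\zeta'}(\cG_0\cup\cG_+)$. There are at most $n^u$ sets of size $u$, and $\cZ_{\zeta'}(\cG_0)\le Z_{k^*}$. Sum over $u\ge1$ with $H'$ large.
\end{proof}

\begin{lem}\label{lem:odds}
Given $H>0$, there is a constant $L$ such that, for $M$ large enough, on $\cE$,
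\[
\frac{1-P(\M_{k^*}\mid\by)}{P(\M_{k^*}\mid\by)}\le3n^{-H}+3\,\frac{\cZ_\zeta(\cG_+)}{Z_{k^*}},\qquad \zeta=\bar\pi e^{L\beta}.
\]
\end{lem}

\begin{proof}
We first treat very large $k$. Let $L^*$ be the likelihood at the truth, so $e^{\ell(G^*)}=(k^*/e)^nL^*$. Also $Q_{k^*}\le\max_WW^ne^{-mW}=(k^*/e)^n$. By \eqref{ident}, and \eqref{complete} with $S$ the set of all sites, $p(\by\mid\M_{k^*})\ge n^{-Ck^*}L^*$.

For $(\mu,\eta)$ in $\M_k$ put $G=k^*\sum_j\eta_j\delta_{\mu_j}$ and $V=\sum_j\eta_j\tau(\mu_j)^2\le\sum_aD_a/k^*$. The log likelihood ratio to the truth is $\ell(G)-\ell(G^*)$. By Lemma \ref{lem:replace} and Jensen's inequality, it is at most $-c_1n\rho(V)+L_1k^*\log n$. Since $n\eps=k^*(\log n)/\eps$,
\begin{equation}\label{large}
B_{k,k^*}\le n^{Ck^*}\big\{n^{-ck^*/\eps}+P(V\le\sqrt\eps\mid\M_k)\big\}.
\end{equation}

Let $k\ge8k^*$ and $x=2\eps^{1/4}$. If $V\le\sqrt\eps$, then at least $k/2$ indices have $k\eta_j\tau(\mu_j)^2\le x^2$. So either at least $k/4$ indices have $k\eta_j\le x$, or at least $k/4$ have $\tau(\mu_j)^2\le x$.

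For the first event, write $\eta_j=w_j/W$ as in Lemma \ref{lem:norm}. We have $P(w_j\le\sqrt x)\le(e\sqrt x)^q$, and Chernoff's bound controls $P(W>k/\sqrt x)$. The prior probability of the first event is therefore at most
\[
\big(2e^{-1/(2\sqrt x)}\big)^{kq}+2^k(e\sqrt x)^{qk/4}\le\eps^{c\beta k}.
\]
On the second event, at least $k^2/(64k^*)$ pairs of means lie within $\sqrt x$ of a common true mean. By Lemma \ref{lem:norm}, its prior probability is at most
\[
e^{Ctk^2/k^*}\,2^k(Cx^{p/2})^{k/4}\,(4x/g)^{tk^2/(64k^*)}\le\eps^{c\beta k}.
\]
By \eqref{beta}, both bounds are at most $n^{-ck}$. As $K\le n$, \eqref{large} gives $\sum_{A_1k^*<k\le K}B_{k,k^*}\le n^{-H}$ for a constant $A_1$ depending on $H$. These models have $P(\M_k)\le P(\M_{k^*})$.

For $k\le A_1k^*$, Lemma \ref{lem:norm} gives $B_{k,k^*}\le z^{|k-k^*|}Z_k/Z_{k^*}$ with $z=e^{C_{A_1}\beta}$. Put $\zeta_-=n^{-A}/z$ and $\zeta_+=\bar\pi z\ge\zeta_-$. Every configuration with fewer than $k^*$ atoms is bad. By D3, the posterior odds against $\M_{k^*}$ are at most
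\[
n^{-H}+\big\{\cZ_{\zeta_-}(\cB)+\cZ_{\zeta_+}(\cB)+\cZ_{\zeta_+}(\cG_+)\big\}/Z_{k^*}.
\]
Apply Lemma \ref{lem:bad} with a constant at least $H$ and large enough to cover $\zeta_\pm$. The result follows because $\cZ_\zeta(\cG_+)$ increases with $\zeta$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:log}}

We claim that in case (L), for any constants $H,L,M$, on $\cE$,
\begin{equation}\label{goodL}
\cZ_\zeta(\cG_+)\le n^{-H}Z_{k^*}\qquad\text{for }\zeta\le e^{L\beta}.
\end{equation}
It suffices to take $\zeta=e^{L\beta}$. For $G\in\cG_+$ let $S$ be the set of sites whose cells hold at least two atoms. By Lemma \ref{lem:replace}, $\ell(G)\le\ell(G^S)+C_M|S|\log n$.

Consider $a\in S$. Since $D_a\le\theta$, either some atom in $\Lambda_a$ has weight at most $\sqrt\theta$, or all of them satisfy $|\mu-\mu_a^*|^2\le\sqrt\theta$. With $j$ atoms, the first event has $\gamma$-probability at most $j(e\sqrt\theta)^q$. On the second, the penalty within the cell is at most $(4\sqrt\theta/g)^{t/2}\psi_j^{1/2}$. By \eqref{cell}, the integral of $\zeta^{j}\Psi$ over such contents of the cell is at most $n^{C_L}\theta^{c\beta}$.

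The remaining cells hold one atom each, so \eqref{complete} applies with $s=0$. Summing over $S$ gives
\[
\cZ_\zeta(\cG_+)\le Z_{k^*}\sum_{u\ge1}\big(n^{C_{L,M}}\theta^{c\beta}\big)^u .
\]
As $\beta\ge c\log n$ and $\theta\to0$, the factor $\theta^{c\beta}$ is eventually smaller than any fixed power of $1/n$. This proves \eqref{goodL}.

\smallskip\noindent\underline{Part (i).} Combine \eqref{goodL} with Lemma \ref{lem:odds}.

\smallskip\noindent\underline{Part (ii).} By Lemma \ref{lem:bad} with $\zeta=1$ and by \eqref{goodL}, bad configurations contribute a vanishing fraction of $Z_{k^*}$. On $\cG_0$ we have $|w_a-w_a^*|+|\mu_a-\mu_a^*|\le C\theta$ for all $a$, and so $|G|/k^*=1+O(\theta)$. Thus $G/|G|$ satisfies \eqref{supnorm}. The last claim of Lemma \ref{lem:norm} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We are now in case (F). Fix $H=A+\lambda+2$, and take $M$ large enough for Lemmas \ref{lem:bad} and \ref{lem:odds}. Constants may now depend on $M$. Note that $m\theta^3\to0$.

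The previous argument loses a power of $n$ per surplus atom, which we can no longer afford. We avoid the loss by shifting the other parameters in the least favourable direction, as in semiparametric Bernstein--von Mises arguments (Castillo and Rousseau, 2015).

\smallskip\noindent\underline{Step 1. A likelihood expansion.}
Consider functions of the form
\[
h=\sum_a\sum_{|\alpha|\le3}\int\partial^\alpha\phi(\cdot-\mu)\,\nu_{a,\alpha}(d\mu),
\]
where $\nu_{a,\alpha}$ is a finite signed measure on $\Ball_a$. Let $x_a$ be the sum over $\alpha$ of the total variations. Let $N_1(h)$ and $N_\infty(h)$ be the infima of $\sum_ax_a$ and of $\max_ax_a$ over all such representations. Put $\langle h,h'\rangle=\int hh'/f^*$. By \eqref{env}, \eqref{moments} and Lemma \ref{lem:event},
\begin{equation}\label{bil}
\begin{gathered}
|h|\le CN_\infty(h)e^{L_0\tau}f^*,\qquad |\langle h,h'\rangle|\le CN_1(h)N_\infty(h'),\\
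|\GG(h/f^*)|\le Cm\eps N_1(h),\qquad |\GG(hh'/f^{*2})|\le Cm\eps N_1(h)N_\infty(h'),
\end{gathered}
\end{equation}
where the second line holds on $\cE$.

Let $G_0,G_1$ have mixtures $f_0,f_1$ with $N_\infty(f_l-f^*)\le C\theta$, and put $h=f_1-f_0$. On $\cE$,
\begin{equation}\label{expand}
\ell(G_1)-\ell(G_0)=\GG(h/f^*)-m\langle h,f_0-f^*\rangle-\frac m2\langle h,h\rangle+O\{m\theta^2N_1(h)\}.
\end{equation}
Indeed, all observations lie in $\Omega$, where $z_l=f_l/f^*-1$ satisfies $|z_l|\le1/2$. There
\[
\log\frac{1+z_1}{1+z_0}=(z_1-z_0)-\tfrac12(z_1-z_0)(z_1+z_0)+O\{|z_1-z_0|(z_0^2+z_1^2)\}.
\]
By \eqref{env} and Lemma \ref{lem:event}(a), the remainders sum to $O\{m\theta^2N_1(h)\}$. Replacing the quadratic sum by its mean costs the same order, by \eqref{bil}. So does extending the integrals from $\Omega$ to $\R^p$, by \eqref{moments}.

\smallskip\noindent\underline{Step 2. Projection on the tangent space.}
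For $\vartheta=(v_a,x_a)_{a\le k^*}$ let $G(\vartheta)=\sum_av_a\delta_{x_a}$, and let $\vartheta^*$ be the true value. Let $\mathsf T$ be the derivative of $\vartheta\mapsto f_{G(\vartheta)}$ at $\vartheta^*$. Define the matrix $J$ by $u'Ju=\langle\mathsf Tu,\mathsf Tu\rangle$. Its blocks satisfy $|J_{ab}|\le C\kappa_{ab}$.

With $S$ the set of all sites, Lemma \ref{lem:stab} gives $\sum_a\rho(D_a)\le C\int h^2\le C\langle h,h\rangle$ for $h=f_G-f^*$. Apply this to $G(\vartheta^*+su)$ and let $s\to0$. This gives $J\ge cI$.

We now use the argument of Combes and Thomas (1973). Fix $b$, and let $X$ be the diagonal matrix that multiplies block $a$ by $e^{\upsilon\dist(a,b)}$. Bounding row and column sums gives $\|XJX^{-1}-J\|\le C\upsilon$ in operator norm for $\upsilon\le1$. So $\|XJ^{-1}X^{-1}\|\le C$ for a small constant $\upsilon$, and
\[
|(J^{-1})_{ab}|\le Ce^{-\upsilon\dist(a,b)} .
\]
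Thus $J^{-1}$ is bounded on $\ell^1$ and on $\ell^\infty$, uniformly in $k^*$. If $\mathsf Tu$ is the orthogonal projection of $h$ on the range of $\mathsf T$, it follows from \eqref{env} that
\begin{equation}\label{proj}
|u|_1\le CN_1(h),\qquad |u|_\infty\le CN_\infty(h).
\end{equation}

\smallskip\noindent\underline{Step 3. Good configurations with surplus atoms.}
We show that for $\zeta$ bounded by a constant,
\begin{equation}\label{goodF}
E\big\{\mathrm I_{\cE}\,\cZ_\zeta(\cG_+)/Z_{k^*}\big\}\le\exp(C\zeta\Delta_n)-1 .
\end{equation}
Fix the numbers $j_a\ge1$ of atoms in the cells, and let $S=\{a:j_a\ge2\}$. In cell $a$ let $v_a$ be the total weight and $x_a$ the barycentre. Write the weights as $v_a\eta_{al}$ and the locations as $x_a+e_{al}$, so that $\sum_l\eta_{al}e_{al}=0$. We call $\xi_a=(\eta_{al},e_{al})_l$ the shape of the cell, and denote the configuration by $G(\vartheta,\xi)$.

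In these coordinates, $dG$ on a cell with $j$ atoms becomes
\[
(j!)^{-1}\gamma_j(v)\,dv\,dx\,d\xi,\qquad d\xi=\mathrm{Dir}(d\eta;q)\prod_{l=2}^jd(e_l-e_1),
\]
where $\gamma_j$ is the Gamma density with shape $jq$ and rate $q$. On $[1/(2A),2A]$ we have $\gamma_j\le C^j\gamma$. Goodness implies that $|\vartheta-\vartheta^*|_\infty\le C\theta$ and that each $\xi_a$ lies in
\[
\Xi_{j_a}=\Big\{\sum_l\eta_l|e_l|^2\le C\theta,\ \max_l|e_l|\le2A\Big\}.
\]

Put $h_{\vartheta,\xi}=f_{G(\vartheta,\xi)}-f_{G(\vartheta)}$. The first-order terms cancel, so
\begin{equation}\label{split}
h_{\vartheta,\xi}(y)=\sum_{a\in S}v_a\sum_l\eta_{al}\int_0^1(1-s)\,e_{al}'\,\nabla^2\phi(y-x_a-se_{al})\,e_{al}\,ds .
\end{equation}
Hence $N_\infty(h_{\vartheta,\xi})\le C\theta$, $N_1(h_{\vartheta,\xi})\le C\theta|S|$ and $N_1(h_{\vartheta,\xi}-h_{\vartheta^*,\xi})\le C\theta^2|S|$.

Decompose $h_{\vartheta^*,\xi}=\mathsf Tu+\tilde h$, with $\tilde h$ orthogonal to the range of $\mathsf T$. Both $u$ and $\tilde h$ depend on $\xi$, but not on $\vartheta$ or the data. By \eqref{proj},
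\[
|u|_\infty+N_\infty(\tilde h)\le C\theta,\qquad |u|_1+N_1(\tilde h)\le C\theta|S| .
\]
Apply \eqref{expand} with $G_1=G(\vartheta,\xi)$ and $G_0=G(\vartheta+u)$. By Taylor's formula,
\[
N_1(f_1-f_0-\tilde h)\le C\theta^2|S|,\qquad N_\infty\{f_0-f^*-\mathsf T(\vartheta+u-\vartheta^*)\}\le C\theta^2 .
\]
By orthogonality and \eqref{bil}, the cross term in \eqref{expand} is $O(m\theta^3|S|)$. Replacing $h$ by $\tilde h$ in the other terms costs the same order. As $m\theta^3\to0$, on $\cE$,
\begin{equation}\label{shift}
\ell\{G(\vartheta,\xi)\}\le\ell\{G(\vartheta+u)\}+Y(\xi)+|S|,\qquad Y(\xi)=\GG(\tilde h/f^*)-\frac m2\langle\tilde h,\tilde h\rangle .
\end{equation}
The function $z=\mathrm I_\Omega\tilde h/f^*$ is bounded by one, and $\int|z|^3f^*\le C\theta^3|S|$. By independence, $Ee^{\GG(z)}\le\exp\{m\int(e^z-1-z)f^*\}$. Since $e^z-1-z\le z^2/2+|z|^3$,
\begin{equation}\label{EY}
Ee^{Y(\xi)}\le e^{|S|}.
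\end{equation}

Next we compare the priors. Put $\varpi(\vartheta)=\Psi\{G(\vartheta)\}\prod_a\gamma(v_a)$. Within distance $C\theta$ of $\vartheta^*$ in the maximum norm, each mean interacts with at most $C$ others and is at distance at least $r$ from them. So $\log\varpi$ is Lipschitz there for the $\ell^1$ norm, and $\varpi(\vartheta)\le C^{|S|}\varpi(\vartheta+u)$. For the same reason,
\[
\Psi\{G(\vartheta,\xi)\}\le C^{|S|}\,\Psi\{G(\vartheta)\}\prod_{a\in S}\Psi(e_a).
\]

For fixed $\xi$, the map $\vartheta\mapsto\vartheta+u$ is a translation, and it keeps the $a$th mean in $\Lambda_a$. The integral of $e^{\ell\{G(\vartheta+u)\}}\varpi(\vartheta+u)$ over $|\vartheta-\vartheta^*|_\infty\le C\theta$ is therefore at most $Z_{k^*}$. By \eqref{shift} and \eqref{EY}, the counts $(j_a)$ contribute to the left side of \eqref{goodF} at most
\[
\prod_{a\in S}\frac{\zeta^{j_a-1}C^{j_a}}{j_a!}\,I_{j_a},\qquad I_j=\int_{\Xi_j}\Psi(e)\,d\xi .
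\]

To bound $I_j$, assume at the cost of a factor $j$ that $\eta_1$ is the largest weight. Then
\[
\sum_l\eta_l|e_l|^2=\sum_{l<l'}\eta_l\eta_{l'}|e_l-e_{l'}|^2\ge\eta_2|e_2-e_1|^2/j .
\]
The marginal law of $\eta_2$ is Beta$\{q,(j-1)q\}$, so $P(\eta_2\le x)\le C^jx^q$. Keeping only one factor of $\Psi$,
\[
I_j\le C^j\int_{|e|\le4A}|e|^{2t}\min\{1,\theta/|e|^2\}^q\,de\le C^j\theta^{2\lambda}\log(1/\theta)\le C^j\Delta_n/k^* .
\]
The sum over all counts with $S\neq\emptyset$ is thus at most $(1+C\zeta\Delta_n/k^*)^{k^*}-1$. This proves \eqref{goodF}.

\smallskip\noindent\underline{Part (i).} Combine Lemma \ref{lem:odds}, \eqref{goodF} and Markov's inequality. By the choice of $H$, $n^{-H}\le\bar\pi\Delta_n$.

\smallskip\noindent\underline{Part (iii) and the upper bound in Part (ii).} Take $\zeta=n^{-2}$, so that $\zeta\Delta_n\to0$. By \eqref{goodF} and Lemma \ref{lem:bad},
\[
\cZ_\zeta(\cG_+)/Z_{k^*}=O_p(\zeta\Delta_n),\qquad \cZ_\zeta(\cB)/Z_{k^*}=O_p(n^{-H}).
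\]
In particular $\cZ_1(\cG_0)/Z_{k^*}\to1$ in probability, and Part (iii) follows as in Theorem \ref{thm:log}. Also $\zeta Z_{k^*+1}\le\cZ_\zeta(\cG_+)+\cZ_\zeta(\cB)$, so $Z_{k^*+1}/Z_{k^*}=O_p(\Delta_n)$. Now apply Lemma \ref{lem:norm}.

\smallskip\noindent\underline{The lower bound in Part (ii).} Put $\theta_1=1/(m\theta)\le\theta$. Take $G(\vartheta)\in\cG_0$ and a site $a$. Split the atom at $a$ into two, with a shape satisfying $\eta_1\eta_2|e_1-e_2|^2\le\theta_1$ and $|e_1-e_2|\le r/2$. Both atoms lie in $\Lambda_a$.

By \eqref{split}, $N_1(h_{\vartheta,\xi})\le C\theta_1$. By \eqref{bil} and \eqref{expand}, on $\cE$ the split changes $\ell$ by at most $Cm\theta\theta_1=C$. The density of $\Psi\,dG$ with respect to $d\vartheta\,d\xi$ is at least $c\,\varpi(\vartheta)|e_1-e_2|^{2t}$.

Shapes with $|e_1-e_2|^2\le\theta_1$ contribute at least $c\theta_1^{t+p/2}$ to the integral of $|e_1-e_2|^{2t}$. Shapes with $\eta_2\le\theta_1$ contribute at least $c\theta_1^q$. Different sites give disjoint sets of configurations. Hence, on $\cE$,
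\[
Z_{k^*+1}\ge c\,k^*\theta_1^{2\lambda}\,\cZ_1(\cG_0).
\]
We have $\theta_1^2=1/(M^2m\log n)$ and $\cZ_1(\cG_0)/Z_{k^*}\to1$ in probability. Lemma \ref{lem:norm} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $u_a(y)=\phi(y-\mu_a)/\sum_b\phi(y-\mu_b)$, and let $E_0$ denote expectation under $P_0$. Then $E_0u_a=1/k$ and $dP_a/dP_0=k(1-u_a)/(k-1)$. The numbers $W_{ab}=kE_0(u_au_b)$ are nonnegative, and $\sum_bW_{ab}=1$. For the likelihood ratios $\mathcal L_a$ of the whole sample,
\[
E_0(\mathcal L_a\mathcal L_b)=\Big\{1+\frac{k^2}{(k-1)^2}\mathrm{Cov}_0(u_a,u_b)\Big\}^n\le e^{4nW_{ab}/k}\le1+W_{ab}\,e^{4n/k},
\]
where the last step uses convexity. So the $\chi^2$ divergence of $k^{-1}\sum_aP_a^n$ from $P_0^n$ is at most $e^{4n/k}/k\le k^{-1/5}$. Their total variation distance is then at most $k^{-1/10}$. An estimator of the number of components gives a test between these two laws, and the two error probabilities of any test sum to at least $1-k^{-1/10}$. \qed

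\subsection{Proof of Proposition \ref{prop:mom}}

Write $k=k^*$. As in the empty-cluster identity of F\'uquene et al.\ (2019), we consider the allocations that leave component $k+1$ empty. Under $\M_{k+1}$, the weight $\eta_{k+1}\sim\mathrm{Beta}(q,kq)$ is independent of the other weights once these are renormalized. Dropping the last component from the likelihood gives
\[
B_{k+1,k}\ge\frac{E(1-\eta_{k+1})^n}{(k+1)!}\;
E\Big\{\int\prod_{j=1}^k\frac{(x-\mu_j)^2}{g}\,N(x;0,g)\,dx\ \Big|\ \by,\M_k\Big\}.
\]
Here $E(1-\eta_{k+1})^n\ge cn^{-q}$. Also $\int\log|x-\mu|\,N(x;0,g)\,dx\ge\log\max\{1,|\mu|\}-C$ for all $\mu$. By Jensen's inequality, the inner integral is at least $c^k\prod_j\max\{1,|\mu_j|\}^2$.

Call a true mean \emph{covered} if some $\mu_j$ is at distance less than $4$ from it. Distinct true means are covered by distinct $\mu_j$. If at least $0.9k$ are covered, then $\prod_j\max\{1,|\mu_j|\}\ge c^k\lceil0.9k\rceil!$. We show that the posterior probability of this event tends to one.

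Let $\mathcal F$ be the event that each interval $[\mu_a^*-1,\mu_a^*+1]$ holds at least $0.6n/k$ observations. By Chernoff's bound, $P(\mathcal F)\to1$. Consider a parameter that leaves more than $0.1k$ true means uncovered. It gives probability less than $0.01$ to the union of their intervals, which on $\mathcal F$ holds at least $0.06n$ observations. By Hoeffding's inequality it gives $\mathcal F$ probability at most $e^{-n/200}$. By Fubini's theorem and Markov's inequality, the prior integral of the likelihood ratio to the truth over all such parameters is $O_p(e^{-n/200})$.

On the other hand, consider the parameters with $|\mu_a-\mu_a^*|\le1/n$ and $\eta_a\ge(1-1/n)/k$ for all $a$. They have prior mass at least $\exp(-Ck^3-Ck\log n)$. Their likelihood ratio is at least $\exp(-Ck-n^{-1}\sum_i|y_i|)=e^{-O_p(k)}$. Since $k^3+k\log n=o(n)$, the claim follows.

With probability tending to one, therefore, $B_{k+1,k}\ge n^{-q}c^kk^{0.8k}$. This diverges because $k\log k\ge\{2q-o(1)\}\log n$. \qed

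\end{document}
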